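# A short proof of Carstensen's bounds for parametric network and 0–1 programming

Claude

*Autonomous unpublished manuscript*

Carstensen's exponential lower bounds on the number of breakpoints in parametric minimum cost flow and in parametric 0–1 programming are both derived from one telescoping sum of differences of squares. For every $n\ge 2$ the proof gives exactly $2^n-1$ breakpoints, both for a network with $2n$ nodes and $4n-2$ arcs and for a 0–1 program with $\frac12n(n+1)$ variables and $2n$ inequalities. All data have $O(n)$ binary digits.

*Key words:* Parametric Programming, Minimum Cost Flow, 0–1 Programming, Breakpoints, Klee–Minty Cube.

## Introduction

Let $f(\lambda)=\min\{(c+\lambda c^*)x : x\in X\}$, where $X$ is a non-empty polytope or finite set. This *optimal cost curve* is concave and piecewise linear, and its *breakpoints* are the values of $\lambda$ at which its slope changes. Carstensen [3] showed that the number of breakpoints can be exponential in the square root of the number of variables, both for network flows and for 0–1 programs. She treated the two cases by separate arguments. We obtain both from the identity

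$$v_n^2=\sum_{i=1}^n (v_i+v_{i-1})(v_i-v_{i-1}),\qquad v_0=0.$$

Theorems 1–3 below are numbered as in [3], and each contains the corresponding statement there.

In the first case, $X$ is the set of flows of a prescribed value from a source to a sink, with the flow on each arc between zero and its capacity. Carstensen obtains $2^n+2^{n-2}-1$ breakpoints with $2n+2$ nodes and $n^2+n+2$ arcs. She quotes Zadeh's example [11], in which the flow value varies. She then adds an arc from source to sink and uses conjugate functions to move the parameter into the costs.

The simplest earlier route known to us replaces Zadeh's example by the sparse network of Disser and Skutella [5, Section 3.1]. They follow the successive shortest path algorithm through this network by induction. The optimality theorem for that algorithm and the conjugacy step then give exponentially many breakpoints with linearly many arcs. We keep their graph and Carstensen's extra arc, and we choose the capacities and costs so that the identity above applies to every feasible flow. No algorithm, residual network, optimality criterion or conjugate function is needed. This is done in Section 1.

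In the second case, $X$ is the set of 0–1 solutions of a system of linear inequalities. Carstensen analyses a cut problem with negative costs and then encodes it with $\frac12n(n+1)$ variables and $2n(n-1)$ inequalities, obtaining $2^n-1$ breakpoints. For us no second example is required. Writing the variables of Section 1 in binary gives the same numbers of variables and breakpoints, with $2n$ inequalities. Kortenkamp, Richter-Gebert, Sarangarajan and Ziegler [9] need only $3n$ variables, the binary digits of $m$ and $m^2$, but their feasible set is given as a list of $2^n$ points rather than by a short system of inequalities. The 0–1 results are in Section 2.

The polytope behind both cases is the Klee–Minty cube [8], in the integer form of Kitahara and Mizuno [7] up to a change of variables. The phenomenon described in Lemma 1 is known in several versions. Gärtner, Helbling, Ota and Takahashi [6] showed, by comparing each vertex with its neighbours, that all vertices of a Klee–Minty cube can survive in a plane projection. Yarotsky [10] interpolated the square function by repeatedly folding an interval, and Beach, Hildebrand and Huchette [2] derived from this a small polytope whose projection is inscribed in a parabola. Bach, Disser, Huiberts and Mosis [1] built another such polytope from deformed products. What we add is the telescoping proof, and the observation that both of Carstensen's bounds follow from it by substitution.

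## 1. Network programming

For an integer $M\ge 1$, let

$$\varphi_M(\lambda)=\min\{m^2-\lambda m : m=0,1,\dots,M\}.$$

The terms for $m$ and $m-1$ differ by $2m-1-\lambda$. Hence $\varphi_M$ has exactly $M$ breakpoints, namely $1,3,\dots,2M-1$.

Put $N_i=2^i-1$ and $v_0=0$. For $v=(v_1,\dots,v_n)$, consider the constraints

$$v_i-v_{i-1}\ge 0,\qquad v_i+v_{i-1}\le N_i\qquad (i=1,\dots,n) \tag{1}$$

and the linear cost

$$C(v)=\sum_{i=1}^n N_i\,(v_i-v_{i-1}).$$

Every solution of (1) has $0\le v_i\le N_i$.

**Lemma 1.** *Let $M$ be an integer with $1\le M\le N_n$. For every real $\lambda$, the minimum of $C(v)-\lambda v_n$ subject to (1) and $v_n\le M$ is $\varphi_M(\lambda)$, and it is attained at an integer vector.*

**Proof.** Every solution of (1) satisfies

$$v_n^2=\sum_{i=1}^n (v_i+v_{i-1})(v_i-v_{i-1})\le C(v). \tag{2}$$

Call $v$ *tight* if, for each $i$, either $v_i=v_{i-1}$ or $v_i=N_i-v_{i-1}$. Note that $N_i=2N_{i-1}+1$. As $v_{i-1}$ runs through $0,\dots,N_{i-1}$, the first choice therefore runs through $0,\dots,N_{i-1}$ and the second through $N_i,\dots,N_{i-1}+1$, and both choices obey (1). So the tight vectors are integer solutions of (1), one for each value $v_n=0,\dots,N_n$. They give equality in (2). Thus $\varphi_M(\lambda)$ is attained at a feasible integer vector.

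On the other hand, the minimum is attained at a vertex $v$, where at least $n$ constraints hold with equality. The two constraints of index $i$ cannot both do so, because $2v_{i-1}\le 2N_{i-1}<N_i$. Hence $v_n=M$ or $v$ is tight. In either case $v_n\in\{0,\dots,M\}$, and (2) gives $C(v)-\lambda v_n\ge v_n^2-\lambda v_n\ge\varphi_M(\lambda)$. ∎

For $n\ge2$ and $M$ as in Lemma 1, we build a network $G_n$ on the nodes $s_1,\dots,s_n,t_1,\dots,t_n$ as follows.

(a) Level 1 is the arc $(s_1,t_1)$, with capacity 1 and cost 1.

(b) For $i=2,\dots,n$, level $i$ consists of four arcs, each of capacity $\frac12N_i$. The arcs $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$ have cost 0. The arcs $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$ have cost $N_i$.

(c) A *bypass* arc $(s_n,t_n)$ has capacity $M$ and cost $\lambda$.

The problem is to send $M$ units from $s_n$ to $t_n$ at least cost.

**Lemma 2.** *The optimal cost curve of $G_n$ is $\lambda M+\varphi_M(\lambda)$.*

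**Proof.** Take a feasible flow. Levels $1,\dots,i$ contain every arc that meets a node of index less than $i$, so together they carry a flow from $s_i$ to $t_i$. Let $v_i$ be its value. Then $0\le v_1\le 1$. For $i\ge2$, let $a,a',b,b'$ be the flows on the four arcs of level $i$, in the order listed in (b). Counting at $s_i$, $t_i$ and $s_{i-1}$ gives

$$v_i=a+b=a'+b',\qquad v_{i-1}=a-b'.$$

Therefore

$$v_i-v_{i-1}=b+b'\ge0,\qquad v_i+v_{i-1}=a+a'\le N_i.$$

So $v$ satisfies (1), and level $i$ costs $N_i(v_i-v_{i-1})$. The bypass carries $M-v_n\ge 0$. The total cost is thus $\lambda M+C(v)-\lambda v_n$.

Conversely, every solution of (1) with $v_n\le M$ arises in this way. Put $v_1$ on level 1, put $M-v_n$ on the bypass, and on level $i\ge 2$ put

$$a=a'=\tfrac12(v_i+v_{i-1}),\qquad b=b'=\tfrac12(v_i-v_{i-1}).$$

The capacities are respected because $0\le b\le a\le\frac12N_i$. Flow is conserved because $a+b=v_i$ and $a-b=v_{i-1}$. Now apply Lemma 1. ∎

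**Theorem 1.** *For all integers $n\ge2$ and $1\le M\le 2^n-1$, there is a parametric minimum cost flow problem with $2n$ nodes, $4n-2$ arcs and exactly $M$ breakpoints, in which only one arc cost depends on $\lambda$. For every $n\ge 2$ there is also one with $2n+2$ nodes, $n^2+n+2$ arcs and exactly $2^n+2^{n-2}-1$ breakpoints.*

**Proof.** The first statement follows from Lemma 2.

The second statement, which gives the counts of [3], is a matter of padding. For $n\ge3$, take $G_{n+1}$ with $M=2^n+2^{n-2}-1$. It has $2n+2$ nodes and $4n+2\le n^2+n+2$ arcs. For $n=2$, send four units over five parallel arcs, as [3] permits: four of capacity 1 with costs $1,3,5,7$, and one of capacity 4 with cost $\lambda$. This gives four breakpoints. In both cases, add isolated nodes and arcs of capacity zero as needed. ∎

At $n=1$ the count in [3] is not an integer, so the condition $n\ge2$ loses nothing. If integer data are wanted, doubling the capacities and the flow value leaves the breakpoints unchanged.

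## 2. 0–1 problems

Carstensen reaches 0–1 programming through a cut problem. Our proof of Theorem 3 does not use that problem. We record it because its curve is again given by $\varphi_M$; the calculation of the cost of a cut is hers.

**Definition.** The network $H_n$ has nodes $s,t,1,\dots,n$. For each $j=1,\dots,n$ it has an arc $(s,j)$ of cost $2^{j-1}\lambda$ and an arc $(j,t)$ of cost 0. For $1\le i<j\le n$ it has an undirected edge $\{i,j\}$ of cost $-2^{i+j-3}$. A *cut* is a partition of the nodes into $S\ni s$ and $T\ni t$. Its cost is the total cost of the arcs and edges leading from $S$ to $T$.

**Theorem 2.** *For every $n\ge1$, the minimum cost of a cut of $H_n$ has exactly $2^n-1$ breakpoints.*

**Proof.** Let $m$ be the sum of $2^{j-1}$ over the numbered nodes in $T$. Each value $m=0,\dots,N_n$ occurs for one cut, and the corresponding sum over $S$ is $N_n-m$. The cut costs

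$$\lambda m-\tfrac12m(N_n-m)=\tfrac12\bigl(m^2-(N_n-2\lambda)m\bigr).$$

The minimum is therefore $\frac12\varphi_{N_n}(N_n-2\lambda)$. ∎

The 0–1 program comes directly from Lemma 1.

**Theorem 3.** *For every $n\ge1$, there is a parametric cost 0–1 program with $\frac12n(n+1)$ variables, $2n$ linear inequalities, integer coefficients of $O(n)$ binary digits, and exactly $2^n-1$ breakpoints.*

**Proof.** Minimize $C(v)-\lambda v_n$ subject to (1), after substituting

$$v_i=\sum_{j=1}^i 2^{j-1}x_{ij},\qquad x_{ij}\in\{0,1\}.$$

Since (1) implies $0\le v_i\le 2^i-1$, the feasible $x$ represent exactly the integer solutions of (1). By Lemma 1 with $M=N_n$, the optimal cost curve is $\varphi_{N_n}$. ∎

The aggregation and penalty steps of [3] carry the result over to the knapsack problem. Starting from (1), they require $n(n+1)$ variables, compared with $\frac12(9n^2-7n)$ there.

**Corollary.** *For every $n\ge1$, there is a parametric 0–1 knapsack problem with $n(n+1)$ variables and positive integer weights that has exactly $2^n-1$ breakpoints in the interval $0<\lambda<2^{n+1}$, and whose profits are positive on that interval. Its constraint may be taken to be either an equation or an inequality.*

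**Proof.** Put $p_i=v_i-v_{i-1}$ and $q_i=N_i-v_i-v_{i-1}$. The integer solutions of (1) correspond to the non-negative integer solutions of

$$2(p_1+\dots+p_{i-1})+p_i+q_i=N_i\qquad(i=1,\dots,n). \tag{3}$$

These have $p_i,q_i\le N_i$. Write each of $p_i$ and $q_i$ with $i$ binary digits, and let $y$ be the vector of all $n(n+1)$ digits.

For every 0–1 vector $y$, both sides of each equation in (3) are non-negative integers less than $B=2^{n+2}$. Multiply equation $i$ by $B^{i-1}$ and add. The result is a single equation $wy=W$ with positive integer weights. It is equivalent to (3), because expansions in base $B$ are unique.

Write $C(v)-\lambda v_n=c(\lambda)y$. Choose an integer $L$ that exceeds $\sum_j|c_j(\lambda)|$ throughout the interval, and take the profit vector $Lw-c(\lambda)$, which is positive there. A vector with $wy\le W-1$ then earns less than any vector with $wy=W$. So under either constraint, $wy=W$ or $wy\le W$, the maximum profit on the interval is $LW-\varphi_{N_n}(\lambda)$. The interval contains all the breakpoints of $\varphi_{N_n}$. ∎

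## Conclusions

The network bound and the 0–1 bound are two readings of system (1). In the first the $v_i$ are values of nested flows, and in the second they are binary numbers. The argument does not settle the following questions.

(1) The network has $O(n)$ arcs, while the 0–1 program has a quadratic number of variables. Is there an equally simple 0–1 program with $2^n-1$ breakpoints, $O(n)$ variables and $O(n)$ constraints?

(2) Theorem 2 uses negative costs. Carstensen's thesis [4] gives an exponential bound for minimum cuts with non-negative costs. Can that bound also be derived from (2) by a direct substitution?
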